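# Generic Pairings Cannot Hide the Scores of a Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional encryption lets a server classify encrypted data without help from the data owner. The pairing-based schemes used for this purpose reveal the class scores, which leak far more than the predicted class. We prove that no generic use of pairings can reveal the class alone. We first show that there is no collusion-resistant public-key functional encryption for the sign of a linear function, even with inputs and weights in $\{-1,0,1\}$, in Shoup's generic bilinear group model. This holds with a random oracle, with imperfect correctness, and with multilinear maps of any constant degree. We then determine exactly which monotone activation functions can be evaluated under encryption: ReLU can, while clipped ReLU and quantized sigmoids cannot. Last, in Maurer's model, we show that polynomials of degree $k$ in $n$ variables require ciphertexts of $\Omega(n^{k/2})$ group elements. This is tight for even $k$ and rules out linear-size ciphertexts beyond degree two.

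## 1 Introduction

A server that classifies private data should learn the class and nothing else. Functional encryption (FE) [2] is designed for such tasks: a key for a function $f$ turns an encryption of $x$ into $f(x)$. Following Baltico et al. [3], Ryffel, Dufour-Sans, Gay, Bach and Pointcheval [1] built an FE scheme for quadratic functions, proved it secure in the generic bilinear group model, and used it to run the first layers of a neural network.

Their keys output scores, and the argmax is computed in the clear. They showed that this matters: from the scores of a digit classifier, an adversary recovers the font with $93.5\%$ accuracy. Their countermeasure protects features that are named in advance. They left open how to protect all other features, and how to enlarge the class of supported functions.

A scheme whose keys output only the prediction would address both questions. Such schemes exist in principle, since FE for all circuits follows from pairings and further assumptions through heavy non-black-box techniques [4]. We ask whether one can be built directly from group operations, pairings and hashing, as the practical schemes are.

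### 1.1 Use cases

**Spam filtering.** A mail provider holds keys for many linear filters. It should learn which filters fire on a message, but not by what margin. This calls for FE for the sign of a linear function.

**Deeper encrypted networks.** Short of hiding the scores, one may try to move a ReLU or a second layer of squares into the encrypted part, so that less reaches the server.

### 1.2 Our contributions

We identify a combinatorial obstruction, called a *ladder*, and prove that generic FE schemes cannot support long ladders (Theorem 3.2). This has three consequences.

- FE that reveals only the decision of a linear or quadratic classifier is impossible in generic groups of any constant degree (Theorem 4.1). In particular, so is FE for general circuits.
- A monotone activation can be evaluated if and only if all its level sets, except possibly one, have bounded size (Theorem 4.2). A spam filter can therefore hide the score of every legitimate message, but it cannot also hide the score of every spam.
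- For schemes that treat group elements as opaque, as those of [1, 3] do, cubic functions need $\Omega(n^{3/2})$ ciphertext elements, and two layers of squares need $\Theta(n^2)$ (Theorem 4.3).

Earlier separations start from weaker tools. Predicate encryption was separated from trapdoor permutations in [8], and threshold predicates from identity-based encryption in [9]. In generic groups *without* pairings, impossibility is known for identity-based encryption [10, 7] and order-revealing encryption [11], and has been announced for function-hiding inner-product FE [12]. Tairi and Ünal [13] bound the compactness of a family of lattice-based schemes. The impossibility in [15] concerns simulation security, which is stronger than the notion we refute.

With pairings, the closest work is by Bitansky, Lin and Paneth [14]. Assuming LWE, they transform sufficiently succinct FE from constant-degree encodings so that it relies only on bilinear groups. They do not rule such FE out. To our knowledge, ours is the first impossibility result for indistinguishability-secure public-key FE in the generic bilinear group model.

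## 2 Background Knowledge

### 2.1 Generic groups

We fix a constant $d$ and a finite list of groups $\mathbb G_g$ of prime order $p\ge 2^\lambda$, each with a degree $d_g\in[d]$. We also fix a list of pairings $\mathbb G_g\times\mathbb G_{g'}\to\mathbb G_{g''}$ with $d_g+d_{g'}\le d_{g''}$. Bilinear groups are the case $d=2$. In additive notation, the available operations are:

- taking a multiple of a generator;
- hashing a string to a uniformly random element;
- taking a $\mathbb Z_p$-linear combination of two elements;
- applying a pairing.

**The encoding model** (Shoup [5]). An element $a\in\mathbb G_g$ is represented by its *encoding* $(g,\sigma_g(a))$. The $\sigma_g$ are independent random injections into $\{0,1\}^m$, where $m=\mathrm{poly}(\lambda)$ and $2^m\ge 2^\lambda p$. An oracle performs operations on encodings, and returns $\bot$ if an argument is not an encoding. Algorithms may use the bits of an encoding in any way. We allow groups that offer hashing only, which model random oracles. Without loss of generality, queries are syntactically well formed.

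**The handle model** (Maurer [6], in the type-safe form of [7]). Group elements are opaque. They can be stored, output and used in operations, and the only way to obtain bits from them is an equality test. Keys and ciphertexts consist of a bit string and a list of elements. The security proof of [1] is in Maurer's model.

### 2.2 Functional encryption and its security

A *scheme* for a class $\mathcal F$ consists of stateless randomized algorithms
$$(\mathsf{pk},\mathsf{msk})\leftarrow\mathsf{SetUp}(1^\lambda),\quad \mathsf{dk}_f\leftarrow\mathsf{KeyGen}(\mathsf{msk},f),\quad \mathsf{ct}\leftarrow\mathsf{Enc}(\mathsf{pk},x),\quad \mathsf{Dec}(\mathsf{dk}_f,\mathsf{ct}).$$
Keys may contain $\mathsf{pk}$. The number of queries, and the lengths of coins, queries, keys and ciphertexts, are polynomial in $\lambda$. Running time is not restricted.

**Correctness.** We only require that, for all $f$ and $x$, decryption returns $f(x)$ with probability at least $3/4$ over the oracle and all coins.

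**Security.** An adversary receives $\mathsf{pk}$, chooses two inputs, obtains keys for functions on which they agree, and must guess which input was encrypted. The scheme is *secure* if every adversary making polynomially many oracle and key queries has negligible advantage. As in generic security proofs, including that of [1], only the adversary's queries are counted. Our attacks fix both inputs and all functions in advance.

## 3 Our Context for Lower Bounds

### 3.1 Ladders

**Definition 3.1.** A *ladder* of length $N$ in $\mathcal F$ consists of inputs $x_0,\dots,x_N$, functions $f_1,\dots,f_N\in\mathcal F$ and values $a_y\ne b_y$ such that
$$f_y(x_i)=a_y\ \text{ for } i<y,\qquad f_y(x_i)=b_y\ \text{ for } i\ge y.$$

For Boolean classes this is essentially the threshold dimension of learning theory [25]. Every initial segment of a ladder is a ladder.

**Theorem 3.2 (Ladder bounds).** *Consider a secure scheme for a class that contains a ladder of length $N=N(\lambda)$. For all large enough $\lambda$:*

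- *in the encoding model, if $\mathsf{Enc}$ and $\mathsf{Dec}$ make at most $T\ge1$ queries each, then $N\le c_d\,T^{3d+4}$, where $c_d$ depends only on $d$;*
- *in the handle model, if ciphertexts contain at most $s$ group elements, then $N\le 4\binom{s+d}{d}$.*

Neither bound depends on the cost of $\mathsf{SetUp}$ or $\mathsf{KeyGen}$, or on the size of the keys. The proofs are in Appendices C and D. We describe the main ideas here.

### 3.2 Moving the input along the ladder

Call *world $i$* the experiment in which $x_i$ is encrypted. Worlds $y-1$ and $y$ are indistinguishable without the key $\mathsf{dk}_y$ for $f_y$. We show that they remain so if all secrets of the key authority are disclosed *after the adversary's last query* (Lemma A.3). This lets us couple the $N+1$ worlds so that they share the same keys, and only decryption number $y$ changes between worlds $y-1$ and $y$.

In the handle model, this change must come from an equality test. With the secrets fixed, the test is a polynomial of degree at most $d$ in the ciphertext elements, and it vanishes on exactly one side of $y$. Polynomials that vanish on the same side are linearly independent, which bounds their number.

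### 3.3 Masking the encodings

In the encoding model, decryption can also depend on the bits of an encoding that the encryptor computed, and the adversary cannot tell which encodings these are. We therefore run $\mathsf{Dec}$ behind a mask that replaces encodings with random aliases, except on an *open set* $S$.

> **$\mathsf{Mask}(\mathsf{dk},\mathsf{ct},S)$.** Run $\mathsf{Dec}(\mathsf{dk},\mathsf{ct})$ and keep a list of *wires*. Each wire has a *name*, seen by $\mathsf{Dec}$, and an encoding. On each query:
>
> 1. For each argument $h$ that is not the name of a wire, test whether $h$ is an encoding by querying $1\cdot h+0\cdot h$. If it is, add an *input wire* with name and encoding $h$. If some test fails, answer $\bot$ and skip steps 2 and 3.
> 2. Replace each argument by the encoding of the first wire with that name. Query the oracle, and call its answer $\ell$ a *result* of the run.
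> 3. Add a wire with encoding $\ell$ and give its name to $\mathsf{Dec}$. If an earlier wire has encoding $\ell$, the name is that of the first such wire. Otherwise it is $\ell$ when $\ell\in S$, and an *alias* when $\ell\notin S$. The alias is the group index followed by $m$ random bits reserved for this query.
>
> Output what $\mathsf{Dec}$ outputs.

*Figure 1: Masked decryption.*

An encoding is opened once many keys reach it. The encryptor computes few encodings, so after enough rounds most keys see all those that they need. On the other hand, an encoding shared by many keys survives the coupling, so most masked runs behave identically in worlds $0$ and $N$. These two conclusions contradict each other, because $a_y\neq b_y$.

> **Common preparation.** Encrypt each of $x_0$ and $x_N$ independently $M_0$ times. Let $A_0$ be the set of encodings returned by the oracle.
>
> **Preparation for key $y$.**
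>
> 1. Decrypt honestly the first $M_1$ ciphertexts of each of the two inputs. Let $H_y$ be the set of encodings returned, and $A_y=A_0\cup H_y$.
> 2. Run $\mathsf{Mask}(\mathsf{dk}_y,\cdot,A_y)$ on the next $M_2$ ciphertexts of each input. Let $F_y$ be the set of results.
>
> **Rounds on the challenge $\mathsf{ct}$.** Set $P_0=\emptyset$. For $j=1,\dots,R$:
>
> 1. For each $y\in[N]$, *run $(y,j)$* is $\mathsf{Mask}\big(\mathsf{dk}_y,\mathsf{ct},A_y\cup(P_{j-1}\setminus F_y)\big)$ with fresh coins.
> 2. The *count* of an encoding is the number of runs of this round that have it as a result.
> 3. Draw $\theta_j$ uniformly in $\{\theta+1,\dots,2\theta\}$. *Release* the encodings of count at least $\theta_j$: adding them to $P_{j-1}$ gives $P_j$.

*Figure 2: Our masking procedure. The parameters are set in Appendix D.*

The set $A_y$ covers the encodings that decryption shares with key generation. The set $F_y$ keeps masked the encodings that other keys have already read, since releasing those selectively could bias what $\mathsf{Dec}$ sees.

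Several ingredients are borrowed. Learning likely queries by sampling goes back to [21], and saturating a space of algebraic relations appears in [10, 22]. Random thresholds are used for replicable heavy hitters in [23]. The entropy argument in Lemma A.3 is the conditioning method of [24].

## 4 Consequences for Encrypted Networks

For $\varphi:\mathbb Z\to\mathbb Z$, let $\mathcal N_n^\varphi$ be the class of *neurons*
$$\vec x\mapsto\varphi(\langle\vec w,\vec x\rangle+b),\qquad \vec x,\vec w\in\{-1,0,1\}^n,\quad b\in\mathbb Z,\ |b|\le n.$$
Lower bounds for this class apply to every class that contains it. The proofs for this section are in Appendix B.

### 4.1 Revealing only the prediction

**Theorem 4.1 (No encrypted thresholding).** *Let $n=\omega(\log^3\lambda)$. In both models and for every constant $d$, there is no secure scheme for $\mathcal N_n^{\mathrm{sign}}$. For some constant $c>0$, this holds even under the promise that $|\langle\vec w,\vec x\rangle+b|\ge c\,n^{2/3}$.*

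The theorem covers the argmax of the networks in [1], already with two hidden neurons and two classes. Indeed, for $z=\langle\vec w,\vec x\rangle+b$, comparing the scores $(z+1)^2$ and $(z-1)^2$ gives the sign of $z$.

### 4.2 Which activations can be encrypted

A *level set* of $\varphi$ is a nonempty set $\varphi^{-1}(t)$.

**Theorem 4.2 (Dichotomy).** *Fix a nondecreasing $\varphi:\mathbb Z\to\mathbb Z$ and let $n=\lambda$. In both models:*

- *if for some integer $c\ge1$ at most one level set has more than $c$ elements, then $\mathcal N_n^\varphi$ has a secure scheme in bilinear groups, with negligible error and ciphertexts of $O(n^c)$ elements;*
- *otherwise, $\mathcal N_n^\varphi$ has no secure scheme, for any constant $d$.*

ReLU falls in the first case with $c=1$, and rounding $z\mapsto\lfloor z/c\rfloor$ does too. Every bounded nonconstant $\varphi$ has two infinite level sets and falls in the second. The first case is an application of known predicate encryption [16, 17]. The new statement is that nothing else is possible.

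### 4.3 Going beyond one quadratic layer

**Theorem 4.3 (Higher degrees).** *In the handle model with bilinear groups, for constant $k$ and $t$ and inputs in $\{0,1\}^n$, $n=\lambda$:*

- *a secure scheme for polynomials of degree at most $k$ with coefficients in $\{0,1\}$ has ciphertexts of $\Omega(n^{k/2})$ elements, and this is tight for even $k$;*
- *a secure scheme for networks with $t$ layers of squares has ciphertexts of $\Omega(n^{2^{t-1}})$ elements, already for constant width and weights, and this is tight.*

This cost comes from hiding the input: attribute-based encryption for degree three has linear-size ciphertexts [20]. Theorem 3.2 also shows that the size $\sqrt N$ achieved for encrypted comparisons over $N$ values [19] cannot be improved in the prime-order handle model.

## 5 Conclusion

The thresholding step that [1] performs in the clear cannot be encrypted by any collusion-resistant public-key scheme whose security holds in generic groups of constant degree. Among monotone activations, such schemes can hide one large range of scores, and must reveal all other scores up to a constant.

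Our results do not apply to non-black-box constructions, to schemes that also rely on computational assumptions outside the model, or to bounded collusions. We have not proved Theorem 4.3 in the encoding model, where our bound depends on the cost of decryption. That extension remains open, as do secret-key schemes and the gap between $n^{3/2}$ and $n^2$ for cubic functions.

## References

[1] T. Ryffel, E. Dufour-Sans, R. Gay, F. Bach, D. Pointcheval. Partially encrypted machine learning using functional encryption. NeurIPS 2019. arXiv:1905.10214.

[2] D. Boneh, A. Sahai, B. Waters. Functional encryption: definitions and challenges. TCC 2011.

[3] C. Baltico, D. Catalano, D. Fiore, R. Gay. Practical functional encryption for quadratic functions with applications to predicate encryption. CRYPTO 2017.

[4] A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from LPN over $\mathbb F_p$, DLIN, and PRGs in $\mathsf{NC}^0$. EUROCRYPT 2022.

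[5] V. Shoup. Lower bounds for discrete logarithms and related problems. EUROCRYPT 1997.

[6] U. Maurer. Abstract models of computation in cryptography. Cryptography and Coding 2005.

[7] M. Zhandry. To label, or not to label (in generic groups). CRYPTO 2022.

[8] J. Katz, A. Yerukhimovich. On black-box constructions of predicate encryption from trapdoor permutations. ASIACRYPT 2009.

[9] V. Goyal, V. Kumar, S. Lokam, M. Mahmoody. On black-box reductions between predicate encryption schemes. TCC 2012.

[10] P. Papakonstantinou, C. Rackoff, Y. Vahlis. How powerful are the DDH hard groups? ECCC TR12-167.

[11] M. Zhandry, C. Zhang. Impossibility of order-revealing encryption in idealized models. TCC 2018.

[12] When are pairings necessary for generic-group functional encryption? Talk abstract, Fields Institute.

[13] E. Tairi, A. Ünal. Lower bounds for lattice-based compact functional encryption. EUROCRYPT 2024.

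[14] N. Bitansky, H. Lin, O. Paneth. On removing graded encodings from functional encryption. EUROCRYPT 2017.

[15] S. Agrawal, V. Koppula, B. Waters. Impossibility of simulation secure functional encryption even with random oracles. TCC 2018.

[16] J. Katz, A. Sahai, B. Waters. Predicate encryption supporting disjunctions, polynomial equations, and inner products. EUROCRYPT 2008.

[17] T. Okamoto, K. Takashima. Adaptively attribute-hiding (hierarchical) inner product encryption. EUROCRYPT 2012.

[18] D. Boneh, X. Boyen, H. Shacham. Short group signatures. CRYPTO 2004.

[19] D. Boneh, B. Waters. Conjunctive, subset, and range queries on encrypted data. TCC 2007.

[20] H. Wee. Broadcast encryption with size $N^{1/3}$ and more from $k$-Lin. CRYPTO 2021.

[21] R. Impagliazzo, S. Rudich. Limits on the provable consequences of one-way permutations. STOC 1989.

[22] R. Pass, a. shelat. Impossibility of VBB obfuscation with ideal constant-degree graded encodings. TCC 2016-A.

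[23] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.

[24] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[25] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.

[26] J. Forster, N. Schmitt, H. U. Simon, T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. Machine Learning, 2003.

## A Generic groups and coupling tools

### A.1 Two standard facts

Both facts concern experiments that make polynomially many queries and start with no information about the oracle. They are the usual lazy simulation of a generic group [5, 6].

Let $\mathbb K$ be the field of rational functions over $\mathbb Z_p$ with one variable for each possible hash query. Performing the operations formally assigns a *value* in $\mathbb K$ to each element that an experiment computes.

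**Fact A.1 (Symbolic values).** *Except with negligible probability, two computed elements of the same group are equal if and only if their values are equal. In the encoding model, moreover, every encoding used as an argument was returned earlier by the oracle.*

Indeed, values are polynomials of degree at most $d$, so two distinct values collide with probability at most $d/p$. A guessed string is a new encoding with probability $O(p/2^m)$.

**Fact A.2 (Deferred encodings).** *Suppose that, until it reads an encoding, an experiment only compares it with other encodings and passes it back to the oracle. Up to negligible statistical distance, the experiment can then be simulated on group elements, as follows. Each encoding is drawn uniformly when it is first read. A string built by the experiment counts as an encoding only if it has already been drawn.*

The simulation fails only if two draws collide or an undrawn encoding is guessed.

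### A.2 Disclosing the secrets after the last query

Fix a secure scheme and a ladder of polynomial length $N$. Our experiments have two stages, each with polynomially many queries.

*Stage one* runs $\mathsf{SetUp}$, generates $\mathsf{dk}_1,\dots,\mathsf{dk}_N$, and may perform a preparation. The preparation has a common part that uses only $\mathsf{pk}$, and a part for each $y$ that uses only the common part and $\mathsf{dk}_y$. Stage one also draws all coins of stage two, except those of the challenge encryption. Let $B$ consist of all coins drawn and all bits returned by the oracle in stage one. Its length is bounded by a polynomial $\beta$.

*Stage two* of world $i$ computes $\mathsf{ct}\leftarrow\mathsf{Enc}(\mathsf{pk},x_i)$ and processes it. For each $y$, let $V_{-y}$ be a bit string computed from $\mathsf{ct}$ by a procedure that does not depend on $i$. This procedure may use the oracle, $\mathsf{pk}$, the common preparation, the coins for stage two, and every key other than $\mathsf{dk}_y$ with its preparation.

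**Lemma A.3 (Coupling).** *Worlds $0,\dots,N$, each with its own oracle, can be defined on one probability space so that, except with negligible probability, $(B,V_{-y})$ is the same in worlds $y-1$ and $y$ for every $y\in[N]$.*

*Proof.* Fix $y$ and a polynomial $M$. After one execution of stage one, produce pairs $U_t=(V_t^{y-1},V_t^{y})$ for $t\in[M]$, where $V_t^i$ is $V_{-y}$ computed on a fresh encryption of $x_i$. The chain rule for mutual information gives
$$\sum_{t=1}^M I(B;U_t\mid U_1,\dots,U_{t-1})\le\beta .$$
So for some $t$, with $C=(U_1,\dots,U_{t-1})$, we have $I(B;U_t\mid C)\le\beta/M$.

Draw $B'$ from the law of $B$ given $C$, independently of everything else. By Pinsker's inequality, $(C,B,V_t^i)$ is within statistical distance $\sqrt{\beta/M}$ of $(C,B',V_t^i)$, for both $i\in\{y-1,y\}$.

The distance between $(C,B',V_t^{y-1})$ and $(C,B',V_t^{y})$ equals the distance between $(C,V_t^{y-1})$ and $(C,V_t^y)$. This is twice the advantage of the following adversary. It submits $(x_{y-1},x_y)$ and requests all keys except $\mathsf{dk}_y$, which the ladder permits. It produces $C$ from its own encryptions, computes $V_{-y}$ on the challenge, and applies the optimal test. This advantage is negligible, uniformly in $y$, since the adversary can select the best $y$ for each $\lambda$.

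The laws of $(B,V_{-y})$ in worlds $y-1$ and $y$ are therefore at distance at most $2\sqrt{\beta/M}+\mathrm{negl}(\lambda)$. As $M$ is an arbitrary polynomial, the distance is negligible.

Now sample world $0$. For $y=1,\dots,N$, sample the pair $(B,V_{-y})$ of world $y$ from that of world $y-1$ through a maximal coupling. Then sample the rest of world $y$ conditionally on this pair. A union bound over $y$ concludes. $\square$

## B Ladders in neural networks

Each ladder below encodes the comparison of two integers $u$ and $v$, written with the most significant digit first. The input $x_i$ corresponds to $u=i$ and the function $f_y$ to $v=y-1$. Unused coordinates are set to zero. That comparisons embed into halfspaces with a large margin is known [26]. We give direct constructions with the weights we need.

### B.1 Proof of Theorem 4.1

Let $k=\lfloor(n/36)^{1/3}\rfloor\ge2$ and $L=36k^2$. For each binary string $z$ of length $1$ to $k$, draw an independent uniform vector $\vec r_z\in\{\pm1\}^L$. For $u,v\in\{0,1\}^k$, define vectors with $k$ blocks:

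- block $i$ of $\vec x_u$ is $\vec r_{u_1\dots u_i}$;
- block $i$ of $\vec w_v$ is $\vec r_{v_1\dots v_{i-1}1}$ if $v_i=0$, and zero otherwise.

If $u>v$, exactly one block uses the same string in both vectors, and it contributes $L$ to the inner product. If $u\le v$, no block does. The other blocks contribute a sum of at most $kL$ independent signs. By Hoeffding's inequality, this sum has absolute value at least $L/3$ with probability at most $2e^{-L/(18k)}=2e^{-2k}$.

Since $4^k\cdot2e^{-2k}<1$, some choice of the $\vec r_z$ avoids this for all pairs $(u,v)$. For that choice, $\langle\vec w_v,\vec x_u\rangle-L/2$ is above $6k^2$ when $u>v$ and below $-6k^2$ otherwise. This gives a ladder of length $2^k-1=\lambda^{\omega(1)}$ that satisfies the promise, contradicting Theorem 3.2. $\square$

### B.2 Proof of Theorem 4.2

**Construction.** Okamoto and Takashima [17] give a predicate encryption scheme for the predicate $\langle\vec a,\vec a'\rangle=0$ over $\mathbb Z_p$. It has linear-size ciphertexts and is adaptively secure and fully attribute-hiding under DLIN. The scheme and its reduction use only group operations, and DLIN holds generically [18]. Encrypting a random message, and appending that message to the ciphertext, therefore gives a secure scheme with negligible error that reveals only whether the inner product is zero. (A spare coordinate keeps key vectors nonzero.)

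To encrypt $\vec x$, encrypt the vector of its $O(n^c)$ monomials of degree at most $c$. Scores lie in $[-2n,2n]$. For each level set $J$ of size at most $c$ that meets this interval, the key for $(\vec w,b)$ contains a zero-test key for the polynomial
$$\prod_{z\in J\cap[-2n,2n]}\big(\langle\vec w,\vec x\rangle+b-z\big).$$
Since $p>4n$, this test succeeds exactly when the score lies in $J$. If no test succeeds, the score lies in the one remaining level set. So decryption is correct. Two inputs with the same neuron output agree on all these tests, so security is inherited.

**Impossibility.** Fix any $k$. Level sets are intervals, and by assumption two of them have more than $k^2$ elements. So there are integers $b$ and $L\ge1$, independent of $n$, such that $\varphi$ takes two different constant values on $[b,b+k^2]$ and $[b+L,b+L+k^2]$.

For large $n$, choose a prime $q\ge L$ with $kLq^2\le n$ and $q=\Omega(\sqrt n)$. For $u\in\{0,\dots,q-1\}^k$, define $\pi_{u,i}(t)=\sum_{j<i}u_jt^{j-1}$ over $\mathbb F_q$. Index coordinates by $(i,t,a,e)\in[k]\times[L]\times\mathbb F_q\times\{0,\dots,q-1\}$, and set
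$$\vec x_u(i,t,a,e)=\mathbf 1[\pi_{u,i}(t)=a,\ e=u_i],\qquad \vec w_v(i,t,a,e)=\mathbf 1[\pi_{v,i}(t)=a,\ e>v_i].$$
Then
$$\langle\vec w_v,\vec x_u\rangle=\sum_{i:\,u_i>v_i}\#\{t\in[L]:\pi_{u,i}(t)=\pi_{v,i}(t)\}.$$
A term equals $L$ if $u$ and $v$ agree before position $i$, and is at most $k$ otherwise. There is exactly one term of the first kind if $u>v$, and none if $u\le v$. So the inner product lies in $[L,L+k^2]$ when $u>v$, and in $[0,k^2]$ otherwise.

With bias $b$, this is a ladder of length $q^k-1=\Omega(n^{k/2})$. For any given scheme, a large enough $k$ contradicts Theorem 3.2. $\square$

### B.3 Proof of Theorem 4.3

Let $q=\lfloor n/k\rfloor$, and represent $u\in\{0,\dots,q-1\}^k$ by $x_{i,e}=\mathbf 1[u_i=e]$. The polynomial
$$f_v(\vec x)=\sum_{i=1}^k\Big(\sum_{e>v_i}x_{i,e}\Big)\prod_{j<i}x_{j,v_j}$$
has degree at most $k$ and equals $\mathbf 1[u>v]$. Theorem 3.2 gives $q^k-1\le4\binom{s+2}{2}$, so $s=\Omega(n^{k/2})$.

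For $k=2^t$, pad each product with ones so that it has $k$ affine factors. The identity $4ab=(a+b)^2-(a-b)^2$ halves the number of factors with one layer of squares. A fixed nonzero multiple of $f_v$ is thus computed by $t$ layers whose width and weights are bounded in terms of $t$.

For the upper bounds, let $k$ be even and apply the quadratic scheme of [1], which has linear-size ciphertexts, to the vector of monomials of degree at most $k/2$. A network with $t$ layers of squares has degree at most $2^t$. All outputs are polynomially bounded, so the final discrete logarithm can be computed. $\square$

## C Proof of Theorem 3.2 in the handle model

Let $D=\binom{s+d}d$. Suppose that $N>4D$ for infinitely many $\lambda$. Restrict to these $\lambda$ and shorten the ladder to $N=4D+1$.

There is no preparation, and stage two decrypts $\mathsf{ct}$ with every key. Let $V_{-y}$ consist of the bit string of $\mathsf{ct}$, the groups of its elements, and the outcomes of all equality tests in the decryptions other than $y$. Apply Lemma A.3. Except with negligible probability, the coupling succeeds and Fact A.1 holds in every world. Assume this.

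The bit strings of the keys, the values of their elements and the decryption coins are determined by $B$, so they are common to all worlds. So are the bit string of $\mathsf{ct}$ and the groups of its elements. Let $\alpha_i\in\mathbb K^s$ list the values of the ciphertext elements in world $i$, padded with zeros. The test outcomes of decryption $y$ are the same in worlds $0,\dots,y-1$. They are also the same in worlds $y,\dots,N$.

Suppose that decryption $y$ has different outputs in worlds $0$ and $N$, and consider the first test whose outcome differs. Up to this test, all worlds perform the same operations. The test therefore asks whether one polynomial $\psi_y\in\mathbb K[X_1,\dots,X_s]$, of degree at most $d$, vanishes at $\alpha_i$. Either it vanishes exactly for $i<y$, or it vanishes exactly for $i\ge y$.

The polynomials of the first kind are linearly independent: evaluate a dependency at $\alpha_y$, where $y$ is its smallest index. So are those of the second kind: evaluate at $\alpha_{y-1}$, where $y$ is the largest index. Polynomials of degree at most $d$ form a space of dimension $D$, so at most $2D$ outputs differ.

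By correctness, each output differs with probability at least $1/2$. Taking expectations gives $N/2\le2D+o(1)$, a contradiction. $\square$

## D Proof of Theorem 3.2 in the encoding model

We may assume that $T$ is polynomially bounded. Set
$$R=50T,\quad D=\binom{5001T^3+d}{d},\quad \Delta=2(D+T)+3,\quad \theta=10^6T^3(2\Delta+1).$$
Then $100T\theta\le c_dT^{3d+4}$ for a suitable $c_d$. Suppose that $N\ge100T\theta$ for infinitely many $\lambda$. Restrict to these $\lambda$ and shorten the ladder to $N=100T\theta$.

Let $K_0$ be the set of encodings returned to $\mathsf{SetUp}$ and to the $N$ executions of $\mathsf{KeyGen}$. Let $\kappa\ge1$ be a polynomial bound on $|K_0|$. In Figure 2, take
$$M_1=\lambda\kappa,\quad \mu=\kappa+2NM_1T,\quad M_2=\lambda\mu,\quad \eta=\frac1{\lambda M_2T},\quad M_0=\frac{\lambda T}{\eta^2}.$$

Stage one includes the preparation of Figure 2, and stage two performs the rounds. The *variant without $y$* performs the rounds with the same coins and thresholds, but omits the runs of key $y$. Let $V_{-y}$ consist of $\mathsf{ct}$ and the full transcripts of the runs of this variant, including the encodings of all wires. Couple the worlds by Lemma A.3.

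Choose $(y,j)$ uniformly in $[N]\times[R]$. By Lemma D.1 below, run $(y,j)$ outputs $a_y$ in world $0$ and $b_y$ in world $N$ with probability at least $0.42-o(1)$. By Lemma D.2, these two outputs differ with probability at most $0.02+o(1)$. This is a contradiction. $\square$

### D.1 Masked runs are correct

**Lemma D.1.** *In world $i\in\{0,N\}$, a uniformly chosen run $(y,j)$ outputs $f_y(x_i)$ with probability at least $0.71-o(1)$.*

*Proof.* Let $E$ be the set of encodings returned to the challenge encryption, so that $|E|\le T$. Let $U=K_0\cup\bigcup_{y'}H_{y'}$, so that $|U|\le\mu$. Fix $y$, and define the *ideal run* as $\mathsf{Mask}(\mathsf{dk}_y,\mathsf{ct},A_y\cup E)$. All bounds below are uniform in $y$ and $j$.

**Step 1: $F_y\cap E\subseteq A_0$, except with probability $3/\lambda$.** Fix the oracle and $\mathsf{pk}$. Call an encoding *likely* if it is returned during $\mathsf{Enc}(\mathsf{pk},x_i)$ with probability at least $\eta$. There are at most $T/\eta$ likely encodings. They all lie in $A_0$, except with probability
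$$(T/\eta)(1-\eta)^{M_0}\le T/(\eta^2M_0)=1/\lambda.$$
The set $F_y$ has at most $2M_2T$ members and is independent of the coins of the challenge encryption. So $E$ contains an unlikely member of $F_y$ with probability at most $2M_2T\eta=2/\lambda$.

**Step 2: the ideal run is correct with probability at least $3/4-o(1)$.** Consider an honest decryption of the challenge with $\mathsf{dk}_y$, together with the $M_1$ honest decryptions for $x_i$ in the preparation of key $y$. Given the oracle and the coins of $\mathsf{SetUp}$ and $\mathsf{KeyGen}$, these executions are independent and identically distributed. At most $\kappa$ of them can receive a member of $K_0$ that no other one receives. Hence the challenge decryption receives a member of $K_0\setminus A_y$ with probability at most $\kappa/(M_1+1)\le1/\lambda$.

Now omit the parts of the experiment on which neither the honest run nor the ideal run depends, and apply Fact A.2. The encodings drawn before decryption are those of $K_0\cup A_y\cup E$. Both runs show $\mathsf{Dec}$ the true encoding for members of $A_y\cup E$. Both show a fresh uniform string for each new element outside $K_0\cup A_y\cup E$. Up to negligible error, they can thus be coupled to agree until a result lies in $K_0\setminus(A_y\cup E)$. The claim follows from the correctness of the scheme.

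**Step 3: the ideal run has no result in $U\setminus F_y$, except with probability $4/\lambda$.** Take the challenge and the $M_2$ encryptions of $x_i$ used to define $F_y$. Run $\mathsf{Mask}(\mathsf{dk}_y,\cdot,A_y\cup E)$ on each, keeping the coins of the preparation for the latter. Permuting these $M_2+1$ encryptions changes neither $A_y\cup E$ nor $U$, so the runs are exchangeable jointly with $U$.

As in Step 2, the challenge run has a result in $U$ that no other run has with probability at most $\mu/(M_2+1)\le1/\lambda$. When $F_y\cap E\subseteq A_0$, the other runs coincide with those of the preparation, so their results lie in $F_y$. Step 1 completes the claim.

**Step 4: few runs need an unreleased member of $E$.** Say that run $(y,j)$ *misses* if it has a result in $E\setminus P_{j-1}$. If more than $2\theta T$ runs of round $j$ miss, some member of $E\setminus P_{j-1}$ has count above $2\theta$ and is released. This happens in at most $T$ rounds. The fraction of runs that miss is therefore always at most
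$$T/R+2\theta T/N=0.04.$$

**Step 5: a run that does not miss agrees with the ideal run.** Fix $j$. Apply Fact A.2 to stage one, the challenge encryption and the rounds with all keys, regarding an encoding as read when it is released. Masked runs read no new encoding. So the encodings drawn before round $1$ are exactly those of
$$\Omega=U\cup A_0\cup E,$$
and any other encoding is drawn only after the decision to release it. In this simulation we regard $\Omega$, $F_y$ and $P_{j-1}$ as sets of group elements.

Before round $1$, draw an independent uniform string $\rho(e)$ for every group element $e$, prefixed with its group index. Use these strings in two ways:

- when $e\notin\Omega\cup F_y$ is first released before round $j$, take $\rho(e)$ as its encoding;
- when run $(y,j)$ needs an alias for $e$, take $\rho(e)$.

An element that needs an alias lies outside $P_{j-1}\setminus F_y$, and needs one at most once in the run. Each $\rho(e)$ thus serves for at most one draw and is not inspected beforehand. The distribution of the simulation is unchanged.

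Simulate the ideal run from the state before round $1$, with aliases $\rho$ and the same coins for $\mathsf{Dec}$ as run $(y,j)$. Since $\rho$ is independent of that state, Steps 2 and 3 apply to this ideal run.

Compare the two runs while they agree. An argument that is not a name is treated differently only if it is a released encoding outside $\Omega$. The ideal run would then have guessed a string that it has not seen. This string is either a value of $\rho$, or the encoding of a member of $F_y\setminus\Omega$, which can be drawn independently in advance. Such a guess has probability $O(Tp/2^m)$, which is negligible.

Next consider a result $e$ that is on no earlier wire. There are four cases.

- If $e\notin\Omega$, both runs name it $\rho(e)$, whether or not it is open.
- If $e\in A_y$, both runs show its true encoding.
- If $e\in E\setminus A_y$, Step 1 gives $e\notin F_y$. Unless run $(y,j)$ misses, $e\in P_{j-1}$, and both runs show its true encoding.
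- Otherwise $e\in U\setminus(A_y\cup E)$. Step 3 gives $e\in F_y$, and both runs use the alias $\rho(e)$.

So the outputs agree unless run $(y,j)$ misses or an event of probability $o(1)$ occurs. Averaging over $(y,j)$ and using Steps 2 and 4 gives the bound $3/4-0.04-o(1)$. $\square$

### D.2 Masked runs do not depend on the world

**Lemma D.2.** *Except with probability $0.01+o(1)$, the following holds in every round $j$: run $(y,j)$ has the same output in worlds $0$ and $N$ for all but at most $2(D+T)\le N/100$ keys $y$.*

*Proof.* Let $K$ be the set of all encodings returned in stage one. Let $E^i$ be the set of encodings returned to the challenge encryption in world $i$. We assume the following events.

(a) The coupling succeeds, and Fact A.1 holds in every world.

(b) In worlds $i\in\{0,N\}$, every input wire of round $j$ has its encoding in $K\cup E^i\cup P_{j-1}$.

(c) In world $0$, in every round $j$, no count is within $\Delta$ of $\theta_j$.

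Event (a) fails with negligible probability. So does (b), because in the simulation of Step 5 only the encodings of $\Omega\cup P_{j-1}$ have been drawn.

For (c), note that $\theta\ge2\Delta$, so only counts of at least $\theta/2$ matter. The counts of a round sum to at most $NT$, so at most $2NT/\theta=200T^2$ of them are that large. They are independent of $\theta_j$. Thus (c) fails with probability at most
$$R\cdot200T^2(2\Delta+1)/\theta=0.01.$$

The rest of the proof is deterministic. By (a), all worlds share $B$ and $\mathsf{ct}$. They therefore share the keys, the sets $K$, $A_y$ and $F_y$, the thresholds, and the coins of all runs. Write $v_i(h)$ for the value of an encoding $h$ returned in world $i$. The maps $v_i$ agree on $K$, because $B$ determines the transcript of stage one.

We prove the lemma by induction on $j$, together with this claim: *$P_j$ is the same set in all worlds, for the full procedure and for every variant.* The claim is trivial for $j=0$. Assume it for $P=P_{j-1}$. Each round releases at most $NT/\theta=100T^2$ encodings, so $|P|\le5000T^3$.

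**Each key has only two transcripts.** Within a world, run $(y,j)$ is the same in the full procedure and in every variant that contains it, because its open set is the same. By the coupling, it is then the same in worlds $y'-1$ and $y'$ for every $y'\ne y$. So it has one transcript $\tau_y^0$ in all worlds $i<y$, and one transcript $\tau_y^N$ in all worlds $i\ge y$.

**Exceptional keys.** Introduce a variable $X_h$ for each $h\in(E^0\cup P)\setminus K$. There are at most $5001T^3$ variables. Put $\psi(h)=X_h$ for these $h$, and $\psi(h)=v_0(h)$ for $h\in K$.

Give each wire $w$ of $\tau^0_1,\dots,\tau^0_N$ a polynomial $\psi(w)$ over $\mathbb K$. An input wire with encoding $h$ receives $\psi(h)$, which is defined by (b). Any other wire receives the polynomial obtained by applying its operation to the polynomials of its argument wires. All these polynomials have degree at most $d$.

Let $L_y$ be the $\mathbb K$-linear span of the following polynomials, where $w$ and $w'$ range over the wires of $\tau_y^0,\dots,\tau_N^0$:

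- $\psi(w)-\psi(w')$, whenever $w$ and $w'$ have the same encoding;
- $\psi(w)-\psi(h)$, whenever $w$ has encoding $h\in K\cup P$.

Then $\{0\}=L_{N+1}\subseteq L_N\subseteq\dots\subseteq L_1$ and $\dim L_1\le D$.

Call $y$ *right-exceptional* if $L_y\ne L_{y+1}$, or if some member of $E^0$ is the encoding of a wire in $\tau_y^0$ but of no wire in $\tau_{y+1}^0,\dots,\tau_N^0$. At most $D+T$ keys are right-exceptional. Define *left-exceptional* keys in the same way from world $N$, using $E^N$ and $\tau_1^N,\dots,\tau_y^N$. In total, at most $2(D+T)$ keys are exceptional.

**Relations transfer to the neighbouring world.** Fix a key $y$ that is not exceptional. Let $\alpha$ assign $v_y(h)$ to $X_h$ when $h$ is returned in world $y$, and $0$ otherwise.

The transcripts $\tau_{y+1}^0,\dots,\tau_N^0$ also occur in world $y$. By Fact A.1, each of their wires $w$, with encoding $h$, satisfies $\psi(w)(\alpha)=v_y(h)$. We also have $\psi(h)(\alpha)=v_y(h)$ for all $h\in K\cup P$. Hence
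$$\text{every polynomial in } L_y=L_{y+1}\text{ vanishes at }\alpha. \tag{1}$$

**The two transcripts show the same names.** We compare $\tau_y^0$ and $\tau_y^N$ step by step. Suppose that so far they have the same operations, the same input wires and the same names. Then $\mathsf{Dec}$ makes the same next query in both.

Let $h$ be an argument that is not a name, and suppose that it passes the test in $\tau_y^0$. By (b), either $h\in K\cup P$ or $h\in E^0$. In the second case $h$ lies on a wire of some $\tau^0_{y'}$ with $y'>y$, since $y$ is not exceptional. In both cases $h$ is an encoding in world $y$, so it passes the test in $\tau_y^N$. The converse is symmetric.

Now let $w$ be the wire for the result, with encoding $\ell^0$ in $\tau_y^0$ and $\ell^N$ in $\tau_y^N$. The transcript $\tau_y^N$ occurs in world $y$, and has applied the same operations to the same input wires. So for $w$ and every earlier wire of the run, evaluating $\psi$ at $\alpha$ gives the value in world $y$ of its encoding in $\tau_y^N$. Within a group, equal values mean equal encodings. Therefore (1) gives:

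1. if $\ell^0$ is the encoding of an earlier wire in $\tau_y^0$, then $\ell^N$ is the encoding of that wire in $\tau_y^N$;
2. if $\ell^0\in K\cup P$, then $\ell^N=\ell^0$;
3. if $\ell^0$ is a result of some $\tau_{y'}^0$ with $y'>y$, then $\ell^N=\ell^0$.

The same argument in world $y-1$ gives these three statements with $0$ and $N$ exchanged, and with $y'<y$ in the third.

The open set of the run is the same in both transcripts and is contained in $K\cup P$. By statements 1 and 2 and their counterparts, $\mathsf{Mask}$ gives $w$ the same name in both. This continues to the end of the run, so the two outputs are equal.

**The same encodings are released.** For $i\in\{0,N\}$, let $I^i(h)$ be the set of keys $y$ for which $h$ is a result of $\tau_y^i$. By statement 3, a key in $I^0(h)\setminus I^N(h)$ is exceptional or is the largest member of $I^0(h)$. Likewise, a key in $I^N(h)\setminus I^0(h)$ is exceptional or is the smallest member of $I^N(h)$. The two sets therefore differ in at most $2(D+T)+2=\Delta-1$ keys.

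In any world $i$, the count of $h$ is
$$|\{y\in I^N(h):y\le i\}|+|\{y\in I^0(h):y>i\}|,$$
which is within $\Delta-1$ of its count in world $0$. Omitting one key changes it by at most one more. By (c), all these counts lie on the same side of $\theta_j$. So $P_j$ is the same in every world and every variant, which completes the induction. $\square$
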